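\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bsig}{\boldsymbol{\sigma}}

\title{The Exact Price of Stationarity in Joint\\ Rate Allocation and Content Placement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kamran, Moharrer, Ioannidis and Yeh proved that regular limit points of a Lagrangian barrier method for joint rate allocation and caching are asymptotically optimal, provided that the utilities satisfy $xU_n'(x)\le\theta_n$ and one is unbounded. We remove the regularity hypothesis and determine the exact worst-case optimality gap as a function of the overload $\Delta$, the largest ratio of demand to capacity on a link. We do so for a family of utility classes that includes theirs and covers all $\alpha$-fair utilities. For a common unbounded utility that is finite at zero, asymptotic optimality holds on all networks if and only if the asymptotic elasticity is zero. We also give a distributed cache update which, alternated with classical congestion control, has a time-average guarantee better than the worst case of KKT points. For arbitrary concave utilities it loses at most a factor $1+(\Delta-1)/e$ in rates, plus a vanishing error. No polynomial-time algorithm attains a smaller factor for all utilities unless $\mathrm{P}=\mathrm{NP}$.
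\end{abstract}

\section{Introduction}\label{sec:intro}

In the framework of Kelly et al.~\cite{kelly}, congestion control maximizes a sum $U(\bl)=\sum_nU_n(\lambda_n)$ of concave utilities of flow rates under linear link constraints. That problem is convex, so every Karush--Kuhn--Tucker (KKT) point is optimal.

Caches destroy this property. A request loads a link only if it misses all caches on the way, so loads depend on the caching probabilities $\bY$ as well as the rates. Kamran et al.~\cite{kamran} introduced the resulting non-convex problem:
\begin{subequations}\label{eq:prob}
\begin{align}
\max_{\bY,\bl}\quad&\textstyle\sum_nU_n(\lambda_n)\\
\text{s.t.}\quad&\rho_\ell(\bl,\bY)\le C_\ell\quad\text{for all links }\ell,\\
&\bY\in\mathcal Y,\quad\boldsymbol 0\le\bl\le\bar\bl.
\end{align}
\end{subequations}
Here $\rho_\ell$ and $C_\ell$ are the load and capacity of link $\ell$, the polytope $\mathcal Y$ encodes storage limits, and $\bar\bl$ is the demand.

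Their main theorem concerns the Lagrangian barrier algorithm with simple bounds (LBSB) of Conn et al.~\cite{conn}. Assuming $xU_n'(x)\le\theta_n$, they show that a \emph{regular} limit point falls short of the optimal utility $U^*$ by at most
\begin{equation}\label{eq:old}
\textstyle(\max_n\theta_n)\sum_\ell n_\ell\,(\Lambda_\ell/C_\ell-1)^+,
\end{equation}
where $n_\ell$ and $\Lambda_\ell$ are the number and total demand of the requests routed over $\ell$. If some utility is unbounded, the ratio of attained to optimal utility therefore tends to $1$ as demands and capacities grow in proportion \cite[Thm.~1]{kamran}.

We prove the sharp form of this theorem. Let $\Delta>1$ bound every ratio $\Lambda_\ell/C_\ell$. Our contributions are as follows.
\begin{enumerate}
\item If $xU_n'(x)\le\theta_n$, then \emph{every} limit point of LBSB, regular or not, has gap at most $(\sum_n\theta_n)\ln\xi$, where $\xi>1$ solves
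\begin{equation}\label{eq:xione}
\Delta=\begin{cases}1+\xi\ln\xi,&\Delta\le2,\\ 2+\xi-e^{1/\xi},&\Delta\ge2.\end{cases}
\end{equation}
This bound is independent of path lengths and logarithmic in $\Delta$. It is \emph{best possible for every $\Delta$}, even among regular strict local maxima. More generally, we find the exact constant under the condition $xU_n'\le\theta_n+(1-\alpha)U_n$, for every $\alpha\ge0$ (Theorem~\ref{thm:exact}).
\item For utilities that are finite at zero and not all bounded, the ratio tends to $1$ as soon as the unbounded ones satisfy $xU_n'(x)/U_n(x)\to0$. Every unbounded utility violating this condition gives a counterexample with two requests (Theorem~\ref{thm:scale}).
\item We give a distributed cache update that calls a classical congestion control algorithm once per period. For any concave utilities, its average utility over $T$ periods is at least $U(\bl^*/\beta)-O(1/\sqrt T)$, where $\bl^*$ is optimal and $\beta=1+(\Delta-1)/e<\xi$ (Theorem~\ref{thm:protocol}). As a factor valid for all utilities, $\beta$ is optimal among polynomial-time algorithms unless $\mathrm P=\mathrm{NP}$ (Proposition~\ref{prop:hard}).
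\end{enumerate}

Section~\ref{sec:rel} discusses earlier work and Section~\ref{sec:model} fixes the model. The results are in Section~\ref{sec:main}. Section~\ref{sec:num} compares the constants and Section~\ref{sec:conc} lists what remains open.

\section{Related Work}\label{sec:rel}

\noindent\textbf{Cache optimization.} With fixed request rates, the caching gain can be approximated within $1-1/e$ \cite{femto}, also by a distributed algorithm \cite{iy}. Li et al.~\cite{li} add routing and link capacities and propose a primal-dual heuristic. Zhang and Yeh \cite{zy} use a modified KKT condition for caching and routing under congestion costs. These works do not optimize admitted rates.

\noindent\textbf{Joint rate and cache allocation.} The closest work is \cite{kamran}, and we know of no later improvement of its bound \eqref{eq:old}. We take from it the model and the idea of applying a DR-submodularity inequality at a KKT point. That paper also gives a convex relaxation with guarantee $U(\frac{e-\Delta}{e-1}\bl^*)$ for $\Delta\le e$, and asks for tighter guarantees, lower bounds and distributed algorithms.

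\noindent\textbf{Efficiency of equilibria.} Our worst case is a very small network, as in the analyses of selfish routing by Roughgarden \cite{rough} and of Kelly's mechanism by Johari and Tsitsiklis \cite{jt}. Asymptotic elasticity was introduced in mathematical finance by Kramkov and Schachermayer \cite{ks}.

\noindent\textbf{DR-submodular optimization.} Stationary points of a non-negative monotone DR-submodular \emph{objective} over a convex set are $1/2$-approximate \cite{hassani}. Searching along a modified direction recovers $1-1/e$ \cite{fw,boost}. Our cache update applies this principle to the constraints. Its damping factor $1-y$ also appears in Poisson rounding \cite{dry} and the measured continuous greedy algorithm \cite{fns}, and its analysis uses the regret bound of Zinkevich \cite{zink}.

\section{System Model}\label{sec:model}

\subsection{Network Model}

\noindent\textbf{Caches and items.} We use the model of \cite{kamran}. A symmetric directed graph $G(\mathcal V,\mathcal E)$ serves a catalog $\mathcal I$, and each item is stored permanently at its designated servers. Node $v$ has $c_v\in\{0,1,2,\dots\}$ further slots. It holds item $i$ in one of them with probability $y_{vi}$, independently of other nodes. Thus
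\[
\mathcal Y=\{\bY:\ 0\le y_{vi}\le1,\ \textstyle\sum_iy_{vi}\le c_v\}.
\]
If $c_v=0$, we fix $y_{vi}=0$ and omit these variables and their constraints.

\noindent\textbf{Requests and loads.} Request $n\in\mathcal N$ asks for item $i_n$ along a simple path that ends at the first designated server of $i_n$ it meets. Its demand is $\bar\lambda_n>0$. Responses travel back from the first node holding the item. We write $\ell\in n$ if link $\ell$ lies on the reverse path, and $S_{n\ell}$ for the nodes of the path on the requester's side of $\ell$. The miss probabilities and loads are
\[
\pi_{n\ell}(\bY)=\!\prod_{v\in S_{n\ell}}\!(1-y_{vi_n}),\qquad
\rho_\ell=\sum_{n:\ell\in n}\lambda_n\pi_{n\ell}(\bY).
\]
Capacities $C_\ell$ are positive. An instance has \emph{overload at most $\Delta$} if $\Lambda_\ell=\sum_{n:\ell\in n}\bar\lambda_n\le\Delta C_\ell$ for all $\ell$.

\noindent\textbf{Utilities.} Each $U_n$ is concave, non-decreasing and continuously differentiable on $(0,\infty)$. We define $U_n(0)$ and $U_n'(0)$ as limits, which may be infinite.

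\subsection{Problem Formulation}

Problem \eqref{eq:prob} is the problem \textsc{UtilityMax} of \cite{kamran}, which is written there in the variables $\bar\bl-\bl$. We denote an optimal solution by $(\bY^*,\bl^*)$. Given link prices $\bmu\ge\boldsymbol0$, put
\[
q_n(\bY)=\textstyle\sum_{\ell\in n}\mu_\ell\pi_{n\ell}(\bY),\qquad P=\sum_\ell\mu_\ell C_\ell.
\]
For every feasible $(\bY,\bl)$, exchanging sums gives
\begin{equation}\label{eq:budget}
\textstyle\sum_n\lambda_nq_n(\bY)\le P,\qquad\sum_n\bar\lambda_nq_n(\boldsymbol0)\le\Delta P.
\end{equation}
Since $\mathcal Y$ is a polytope, a feasible $(\hat\bY,\hat\bl)$ is a KKT point if and only if, for some $\bmu\ge\boldsymbol0$ and $q_n=q_n(\hat\bY)$,
\begin{subequations}\label{eq:kkt}
\begin{align}
&\hat\lambda_n\text{ maximizes }U_n(x)-q_nx\text{ over }[0,\bar\lambda_n],\label{eq:k1}\\
&\textstyle\sum_n\hat\lambda_nq_n=P,\label{eq:k2}\\
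&\textstyle\sum_n\hat\lambda_n\langle\nabla q_n(\hat\bY),\bY-\hat\bY\rangle\ge0\quad\forall\,\bY\in\mathcal Y.\label{eq:k3}
\end{align}
\end{subequations}
A point is \emph{regular} if the gradients of its active constraints are linearly independent. Regularity fails whenever some cache is full and has deterministic contents, because the gradient of its storage constraint is then spanned by those of the active bounds.

\subsection{DR-submodular Functions}

A twice differentiable function on a box is \emph{DR-submodular} if all entries of its Hessian are non-positive. Such a function satisfies \cite{bian,hassani}
\begin{multline}\label{eq:dr}
\langle\nabla f(\bY),\bY'-\bY\rangle\\
\ge f(\bY\vee\bY')+f(\bY\wedge\bY')-2f(\bY),
\end{multline}
where $\vee$ and $\wedge$ denote the coordinate-wise maximum and minimum. Differentiating the products $\pi_{n\ell}$ shows that $f_n(\bY)=q_n(\boldsymbol0)-q_n(\bY)$ is non-negative, monotone and DR-submodular on the unit cube.

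\section{Cache and Rate Allocation}\label{sec:main}

We first determine what the barrier method guarantees, and then show how a different cache update does better.

\subsection{Exact Guarantees for the Lagrangian Barrier Algorithm}

\noindent\textbf{Algorithm description.} Let $\bx=(\bY,\bl)$. Let $\mathcal B$ be the box given by the bounds on these variables, and write the link and storage constraints as $h_j(\bx)\ge0$. LBSB \cite{conn} uses constants $\tau,\epsilon_0\in(0,1)$, $p\in(0,1]$ and $\omega_s,\delta_s,a_\omega,a_\delta,b_\omega,b_\delta>0$, with $a_\delta+1/(1+p)>1$. It starts from any positive multiplier estimates $\bsig_0$, with $\omega_0=\omega_s\epsilon_0^{a_\omega}$ and $\delta_0=\delta_s\epsilon_0^{a_\delta}$.

Iteration $k$ sets $s_{kj}=\epsilon_k\sigma_{kj}^p$ and
\[
\Psi_k=U+\textstyle\sum_j\sigma_{kj}s_{kj}\ln(h_j+s_{kj}).
\]
It picks any $\bx_k\in\mathcal B$ at which $\Psi_k$ and its gradient are finite and
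\begin{equation}\label{eq:inner}
\|\bx_k-\Pi_{\mathcal B}(\bx_k+\nabla\Psi_k(\bx_k))\|\le\omega_k,
\end{equation}
where $\Pi$ is Euclidean projection. It then computes $\bar\sigma_{kj}=\sigma_{kj}s_{kj}/(h_j(\bx_k)+s_{kj})$ and tests whether
\begin{equation}\label{eq:test}
\big\|[h_j(\bx_k)\bar\sigma_{kj}/\sigma_{kj}^p]_j\big\|\le\delta_k.
\end{equation}
On success, it sets $\bsig_{k+1}=\bar\bsig_k$, keeps $\epsilon_k$, and multiplies $\omega_k$ by $\epsilon_k^{b_\omega}$ and $\delta_k$ by $\epsilon_k^{b_\delta}$. On failure, it keeps $\bsig_k$ and sets $\epsilon_{k+1}=\tau\epsilon_k$, $\omega_{k+1}=\omega_s\epsilon_{k+1}^{a_\omega}$ and $\delta_{k+1}=\delta_s\epsilon_{k+1}^{a_\delta}$. A \emph{limit point of LBSB} is a subsequential limit of $(\bx_k)$ in some infinite run.

\noindent\textbf{Guarantees.} We grade utilities by their growth.

\begin{defn}\label{def:dr}
For $\alpha\ge0$ and $\theta_n\in\mathbb R$, the utility $U_n$ has \emph{$(\alpha,\theta_n)$-diminishing return} if
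\[
xU_n'(x)\le\theta_n+(1-\alpha)U_n(x)\quad\text{for all }x>0.
\]
We write $\Theta=\sum_n\theta_n$.
\end{defn}

The case $\alpha=1$ is Assumption~1 of \cite{kamran}. The case $\alpha=0$ holds for \emph{every} utility that is finite at zero, with $\theta_n=-U_n(0)$. The $\alpha$-fair utility
\[
u_\alpha(x)=\textstyle\int_1^xt^{-\alpha}\,dt
\]
satisfies the definition with equality for $\theta_n=1$; that is, $x^{1-\alpha}=1+(1-\alpha)u_\alpha(x)$.

\begin{defn}\label{def:xi}
For $\xi\ge1$, let $D_\alpha(\xi)=1+\xi^\alpha u_\alpha(\xi)$ if $\alpha\xi^\alpha u_\alpha(\xi)\le1$, and otherwise let
\[
D_\alpha(\xi)=2+\xi-\Big(1+\frac{\alpha-1}{\alpha\xi}\Big)^{\alpha/(\alpha-1)}.
\]
For $\alpha=1$ the last power is read as $e^{1/\xi}$. We denote by $\xi_\alpha(\Delta)$ the solution of $D_\alpha(\xi)=\Delta$.
\end{defn}

For $\alpha=1$ this is equation \eqref{eq:xione}. We can now state the main result.

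\begin{thm}\label{thm:exact}
Let $\alpha\ge0$, $\Delta>1$ and $\xi=\xi_\alpha(\Delta)$.

(a) Suppose the overload is at most $\Delta$ and each $U_n$ has $(\alpha,\theta_n)$-diminishing return. Then every KKT point $(\hat\bY,\hat\bl)$, and in particular every limit point of LBSB, satisfies
\begin{equation}\label{eq:main}
U^*-U(\hat\bl)\le\big(\Theta+(1-\alpha)U(\hat\bl)\big)\,u_\alpha(\xi).
\end{equation}
For $\alpha=1$ the right side is $\Theta\ln\xi$.

(b) No smaller constant can replace $u_\alpha(\xi)$. This remains true for regular limit points of LBSB on a four-node line with one cache slot, three requests and twice continuously differentiable utilities. If $\alpha>0$, these points can also be taken to be strict local maxima.
\end{thm}

The proof rests on three lemmas. The first records the algebra behind Definition~\ref{def:xi}.

\begin{lem}\label{lem:xi}
For $\Delta>1$, the number $\xi=\xi_\alpha(\Delta)$ exists, is unique, depends continuously on $\alpha$, and satisfies
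\begin{equation}\label{eq:xibounds}
\max\{\Delta-1,(\Delta+1)/2\}\le\xi\le\Delta.
\end{equation}
There is $\zeta\in[1,\xi)$ for which
\begin{equation}\label{eq:rwk}
r=(\xi/\zeta)^\alpha,\quad w=\xi^\alpha(u_\alpha(\xi)-u_\alpha(\zeta)),\quad\kappa=\alpha w
\end{equation}
satisfy $\kappa\le1$, with equality if $\zeta>1$, and
\begin{equation}\label{eq:id}
\zeta r+w=\xi+\kappa=\Delta+r-1.
\end{equation}
\end{lem}
\begin{proof}See Appendix~\ref{app:xi}.\end{proof}

The second lemma removes regularity.

\begin{lem}\label{lem:lbsb}
Every limit point of LBSB is a KKT point. Conversely, a KKT point whose multipliers are positive on all active link and storage constraints is a limit point of LBSB.
\end{lem}
\begin{proof}See Appendix~\ref{app:lbsb}.\end{proof}

The third lemma splits the price of each request into the part that the optimal placement would remove and the part that would remain. The two parts obey different budgets.

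\begin{lem}\label{lem:split}
At a KKT point there are $d_n\in[0,q_n]$ with
\[
\sum_n(q_n-d_n)\lambda_n^*\le P,\qquad\sum_n(q_n\lambda_n^*+d_n\hat\lambda_n)\le\Delta P.
\]
\end{lem}
\begin{proof}
Take $d_n=q_n-q_n(\hat\bY\vee\bY^*)$. By monotonicity, $d_n\in[0,q_n]$ and $q_n-d_n\le q_n(\bY^*)$, so the first claim follows from \eqref{eq:budget}. Applying \eqref{eq:dr} to $f_n\ge0$ gives
\[
-\langle\nabla q_n(\hat\bY),\bY^*-\hat\bY\rangle\ge d_n-f_n(\hat\bY).
\]
Hence, by \eqref{eq:k3},
\[
\textstyle\sum_nd_n\hat\lambda_n\le\sum_n\hat\lambda_nf_n(\hat\bY)\le\sum_n\bar\lambda_n(q_n(\boldsymbol0)-q_n).
\]
Add $\sum_nq_n\lambda_n^*\le\sum_nq_n\bar\lambda_n$ and use \eqref{eq:budget}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
By Lemma~\ref{lem:lbsb}, it suffices to prove (a) for KKT points. Write $u=u_\alpha$. By Definition~\ref{def:dr}, the derivative of $t\mapsto t^{\alpha-1}U_n(tx)$ is at most $\theta_nt^{\alpha-2}$. Integrating from $1$ to $t$ gives
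\begin{equation}\label{eq:growth}
U_n(tx)\le t^{1-\alpha}U_n(x)+\theta_nu(t)\qquad(t\ge1).
\end{equation}
This extends to $x=0$ when $U_n(0)$ is finite. Put
\[
g_n=U_n(\lambda_n^*)-U_n(\hat\lambda_n),\quad V_n=\theta_n+(1-\alpha)U_n(\hat\lambda_n).
\]
Apply \eqref{eq:growth} with $x=\lambda_n^*/t$. By \eqref{eq:k1}, $U_n(x)\le U_n(\hat\lambda_n)+q_n(x-\hat\lambda_n)$. Since $t^{1-\alpha}=1+(1-\alpha)u(t)$, we obtain
\begin{equation}\label{eq:tangent}
g_n\le V_nu(t)+t^{-\alpha}q_n(\lambda_n^*-t\hat\lambda_n)\qquad(t\ge1).
\end{equation}
We also have $V_n\ge q_n\hat\lambda_n$. Indeed, if $\hat\lambda_n>0$ then $q_n\le U_n'(\hat\lambda_n)$ by \eqref{eq:k1}, and if $\hat\lambda_n=0$ then $V_n\ge0$ by continuity.

Let $E_n=\xi^\alpha(g_n-V_nu(\xi))$. We must show that $\sum_nE_n\le0$. Taking $t=\xi$ in \eqref{eq:tangent} gives
\begin{equation}\label{eq:first}
E_n\le q_n(\lambda_n^*-\xi\hat\lambda_n).
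\end{equation}
Taking $t=\zeta$, and using $V_n\ge q_n\hat\lambda_n$ and \eqref{eq:id}, gives
\begin{align}
E_n&\le rq_n(\lambda_n^*-\zeta\hat\lambda_n)-wV_n\nonumber\\
&\le q_n\big(r\lambda_n^*-(\xi+\kappa)\hat\lambda_n\big).\label{eq:second}
\end{align}
Average \eqref{eq:first} and \eqref{eq:second} with weights $d_n/q_n$ and $1-d_n/q_n$, using either one if $q_n=0$. The result is
\begin{align*}
E_n\le{}&q_n\lambda_n^*+\kappa d_n\hat\lambda_n\\
&+(r-1)(q_n-d_n)\lambda_n^*-(\xi+\kappa)q_n\hat\lambda_n.
\end{align*}
As $\kappa\le1\le r$, Lemma~\ref{lem:split}, \eqref{eq:k2} and \eqref{eq:id} yield
\[
\textstyle\sum_nE_n\le(\Delta+r-1-\xi-\kappa)P=0.
\]
This proves (a). The networks for (b) are constructed in Appendix~\ref{app:tight}.
\end{proof}

Suppose $\alpha=1$, all $\theta_n$ equal $\theta$, and every used link has overload exactly $\Delta$, as in the experiments of \cite{kamran}. Then \eqref{eq:old} charges each request $\theta(\Delta-1)$ \emph{per hop}, whereas \eqref{eq:main} charges it $\theta\ln\xi$ in total.

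For uneven overloads and $\alpha=1$, one may also use the elementary bound $\sum_n\theta_n\ln\Delta_n$, where $\Delta_n=\max\{1,\max_{\ell\in n}\Lambda_\ell/C_\ell\}$. It follows from \eqref{eq:growth}, because $\hat\bl$ is optimal for $\hat\bY$ and the rates $\bar\lambda_n/\Delta_n$ are feasible for every placement. This bound never exceeds \eqref{eq:old}.

\noindent\textbf{Proportional scaling.} The \emph{asymptotic elasticity} of an unbounded utility $W$ is
\[
\chi(W)=\limsup_{x\to\infty}\,xW'(x)/W(x)\in[0,1].
\]
Let $U^*(m)$ be the optimal value after all link capacities and demands are multiplied by $m$.

\begin{thm}\label{thm:scale}
(a) Suppose the overload is at most $\Delta>1$, all $U_n(0)$ are finite, and some $U_n$ is unbounded. Let $\chi$ be the largest asymptotic elasticity of an unbounded $U_n$. Let $\hat\bl(m)$ be the rates at any KKT point of the scaled instance. Then
\[
\liminf_{m\to\infty}\frac{U(\hat\bl(m))}{U^*(m)}\ge\xi_{1-\chi}(\Delta)^{-\chi}.
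\]
In particular, the ratio tends to $1$ if $\chi=0$.

(b) Let $W$ be any unbounded utility. There is a network with two requests, both of utility $W$, and a choice of limit points of LBSB for which the lower limit of the ratio is at most $1-\chi(W)/4$.
\end{thm}

\begin{proof}
(a) Take $\alpha=0$ if $\chi=1$, and any $\alpha\in(0,1-\chi)$ otherwise. By concavity,
\[
xU_n'(x)-(1-\alpha)U_n(x)\le\alpha U_n(x)-U_n(0).
\]
So the left side is bounded above on bounded intervals, and on all of $(0,\infty)$ if $\alpha=0$ or $U_n$ is bounded. In the remaining case it is negative for large $x$. Thus Definition~\ref{def:dr} holds with some $\theta_n$ independent of $m$. Scaling preserves the overload, so \eqref{eq:main} reads
\[
U^*(m)\le\xi^{1-\alpha}U(\hat\bl(m))+\Theta u_\alpha(\xi),\qquad\xi=\xi_\alpha(\Delta).
\]
Since $U^*(m)\ge U(m\bar\bl/\Delta)\to\infty$, the lower limit is at least $\xi^{\alpha-1}$. If $\chi<1$, let $\alpha\uparrow1-\chi$.

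(b) Join a one-slot cache to a server by a link of capacity $m$. Two requests for different items start at the cache, with demands $2m$ and $4m$. Store the first item and admit rates $(2m,m)$. This is a KKT point with link price $W'(m)>0$ and storage multiplier $mW'(m)$, so Lemma~\ref{lem:lbsb} makes it a limit point of LBSB. Storing the second item instead permits rates $(m,4m)$. For large $m$, concavity therefore gives
\[
1-\frac{U(\hat\bl(m))}{U^*(m)}\ge\frac{W(4m)-W(2m)}{W(4m)+W(m)}\ge\frac{mW'(4m)}{W(4m)}.
\]
The upper limit of the last expression is $\chi(W)/4$.
\end{proof}

The hypotheses of \cite[Thm.~1]{kamran} force $\chi=0$, so that theorem is a special case. (If some $U_n(0)=-\infty$, it follows directly from Theorem~\ref{thm:exact} with $\alpha=1$.) The utility $\ln^2(e+x)$ has $\chi=0$ but violates those hypotheses.

\subsection{A Distributed Cache Update}

By \eqref{eq:xibounds}, the worst KKT points barely improve on the factor $\Delta$ that empty caches achieve. The examples show why. A cached item is admitted at a high rate, and the gradient, which is weighted by admitted rates, then keeps it cached. Weighting by \emph{demand} avoids this effect.

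\noindent\textbf{Algorithm description.} Start from $\bY^1=\boldsymbol0$ and fix a step size $\eta$. Period $t=1,\dots,T$ has two steps.
\begin{enumerate}
\item With $\bY^t$ fixed, \eqref{eq:prob} is a convex rate allocation problem. Solve it, for instance by price-based congestion control \cite{kelly,low}, to get optimal rates $\bl^t$ and prices $\bmu^t$. The prices exist because $\bar\bl/(2\Delta)$ is strictly feasible.
\item Set $\bY^{t+1}=\Pi_{\mathcal Y}(\bY^t+\eta\bZ^t)$, where
\begin{equation}\label{eq:score}
z^t_{vi}=\sum_{n:\,i_n=i}\bar\lambda_n\sum_{\ell\in n:\,v\in S_{n\ell}}\mu^t_\ell\,\pi_{n\ell}(\bY^t).
\end{equation}
\end{enumerate}
The score \eqref{eq:score} is the partial derivative of the Lagrangian in $y_{vi}$, with $\lambda_n$ replaced by $\bar\lambda_n(1-y_{vi})$. One control message per request computes it: the message accumulates miss probabilities on the way to the server and the inner sum on the way back. The projection separates over nodes.

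\noindent\textbf{Guarantees.} Let $\beta=1+(\Delta-1)/e$ and $c=\sum_vc_v$.

\begin{thm}\label{thm:protocol}
Suppose the overload is at most $\Delta>1$. Let $H>0$ satisfy $H\ge2[U(\bar\bl)-U(\bar\bl/(2\Delta))]$, and set $\eta=\sqrt{c/(|\mathcal V|T)}/(\Delta H)$. Then every $(\bY^t,\bl^t)$ is feasible and, for every feasible $(\bY',\bl')$,
\[
\frac1T\sum_{t=1}^TU(\bl^t)\ge U(\bl'/\beta)-eH\sqrt{\frac{c|\mathcal V|}{T}}.
\]
\end{thm}

\begin{proof}
Fix $t$, and let $q_n=q_n(\bY^t)$ and $P$ refer to $\bmu^t$. Optimality in Step~1 means that, for all $\boldsymbol0\le\bl\le\bar\bl$,
\begin{equation}\label{eq:dual}
U(\bl^t)\ge U(\bl)+P-\textstyle\sum_nq_n\lambda_n.
\end{equation}
With $\bl=\bar\bl/(2\Delta)$, the sum is at most $P/2$ by \eqref{eq:budget}, so $P\le H$. Hence $\sum_iz_{vi}^t\le\sum_n\bar\lambda_nq_n\le\Delta H$ at each node, and $\|\bZ^t\|^2\le|\mathcal V|\Delta^2H^2$.

Now fix $n$ and $\ell\in n$. Write $\pi=\pi_{n\ell}(\bY^t)$ and $s=\sum_{v\in S_{n\ell}}y^t_{vi_n}$, and define $\pi'$ and $s'$ likewise from $\bY'$. We claim that, for $x\in[0,1]$,
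\begin{equation}\label{eq:corner}
x\pi\le(1-1/e)\,x\pi'+1/e+\pi(s'-s).
\end{equation}
Since $s'\ge1-\pi'$, it is enough to prove this with $1-\pi'$ in place of $s'$. That inequality is affine in each of $x$ and $\pi'$, so we need only check $(x,\pi')\in\{0,1\}^2$. At $(1,1)$ it says $\pi(1+s)\le1$. At the other three corners it follows from $\pi s\le1/e$. Both hold because $\pi\le e^{-s}$.

Put $x=\lambda_n'/\bar\lambda_n$ in \eqref{eq:corner}, multiply by $\mu_\ell^t\bar\lambda_n$, and sum over $n$ and $\ell\in n$. By \eqref{eq:budget},
\[
\textstyle\sum_nq_n\lambda_n'\le\beta P+\langle\bZ^t,\bY'-\bY^t\rangle.
\]
So \eqref{eq:dual} with $\bl=\bl'/\beta$ gives
\[
U(\bl^t)\ge U(\bl'/\beta)-\langle\bZ^t,\bY'-\bY^t\rangle/\beta.
\]
As in \cite{zink}, non-expansiveness of the projection gives
\begin{multline*}
2\eta\langle\bZ^t,\bY'-\bY^t\rangle\le\|\bY^t-\bY'\|^2\\
-\|\bY^{t+1}-\bY'\|^2+\eta^2\|\bZ^t\|^2.
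\end{multline*}
Summing, and using $\|\bY'\|^2\le c$, we get $\sum_t\langle\bZ^t,\bY'-\bY^t\rangle\le\Delta H\sqrt{c|\mathcal V|T}$. The theorem follows because $\Delta/\beta\le e$.
\end{proof}

By \eqref{eq:growth}, the average utility satisfies \eqref{eq:main} with $\beta$ in place of $\xi$, up to an error $O(1/\sqrt T)$. By \eqref{eq:xibounds}, $\beta<\xi_\alpha(\Delta)$ for all $\alpha\ge0$ and $\Delta>1$, and $\xi/\beta\to e$ as $\Delta\to\infty$. For $1<\Delta<e$, $\beta$ is also below the factor $(e-1)/(e-\Delta)$ of the relaxation in \cite{kamran}.

Step~1 need not be exact. Feasible rates with duality gap $\varepsilon$ satisfy \eqref{eq:dual} up to $\varepsilon$. The same proof then applies with $H$ increased by $2\varepsilon$, at a further loss of $\varepsilon$.

\begin{prop}\label{prop:hard}
Fix rationals $\Delta>1$ and $b\in[1,\beta)$, and assume $\mathrm P\ne\mathrm{NP}$. There is $\varepsilon>0$ such that no polynomial-time algorithm finds, on every instance of overload at most $\Delta$, a feasible point with $U(\bl)\ge U(\bl'/b)-\varepsilon$ for all feasible $(\bY',\bl')$. This holds even for instances that admit $H=2\Delta$.
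\end{prop}
\begin{proof}See Appendix~\ref{app:hard}.\end{proof}

\section{Numerical Comparison}\label{sec:num}

Table~\ref{tab} evaluates the guarantees for $\alpha=1$, equal $\theta_n$ and uniform overload. The entries are values of the formulas, not simulation results. The first column is the overload of the tight setting in \cite{kamran}.

\begin{table}[h]
\centering
\caption{Guaranteed gap divided by $\Theta$; $L$ is the mean hop count.}\label{tab}
\begin{tabular}{lcccc}
\toprule
Overload $\Delta$&$1/0.85$&$2$&$5$&$10$\\
\midrule
LBSB, bound of \cite{kamran}&$0.176L$&$L$&$4L$&$9L$\\
Relaxation of \cite{kamran}&$0.108$&$0.872$&none&none\\
LBSB, exact (Thm.~\ref{thm:exact})&$0.152$&$0.567$&$1.450$&$2.210$\\
Thm.~\ref{thm:protocol}, $T\to\infty$&$0.063$&$0.313$&$0.905$&$1.461$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conc}

For each utility class of Definition~\ref{def:dr} and each overload, we determined the worst-case gap of KKT points, and showed that a demand-weighted cache update improves on it. Theorem~\ref{thm:protocol} concerns time averages and does not assert convergence to a KKT point, so it answers the question of \cite{kamran} on distributed algorithms only in part. Proposition~\ref{prop:hard} does not exclude better factors for particular utilities. Theorem~\ref{thm:exact}(b) is a worst case over initializations, and it leaves open how LBSB behaves from a random start.

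\appendices

\section{Proof of Lemma~\ref{lem:xi}}\label{app:xi}

For any $\xi\ge1$, define $r,w,\kappa$ by \eqref{eq:rwk}, with $\zeta$ the least number in $[1,\xi]$ for which $\kappa\le1$. Then $\kappa=1$ if $\zeta>1$, and $\zeta<\xi$ if $\xi>1$. We have
\[
\xi-\zeta r=\xi^\alpha(\xi^{1-\alpha}-\zeta^{1-\alpha})=(1-\alpha)w,
\]
which is the first equality in \eqref{eq:id}.

Next we show that $D_\alpha(\xi)=1+\xi+\kappa-r$, which gives the second. If $\alpha\xi^\alpha u_\alpha(\xi)\le1$, then $\zeta=1$ and
\[
1+\xi+\kappa-r=1+w=1+\xi^\alpha u_\alpha(\xi).
\]
If $\alpha\xi^\alpha u_\alpha(\xi)\ge1$, then $\kappa=1$ and $w=1/\alpha$. For $\alpha=1$ this says $r=e^{1/\xi}$. For $\alpha\ne1$ it says
\[
r^{(\alpha-1)/\alpha}=\zeta r/\xi=1+(\alpha-1)/(\alpha\xi).
\]
Either way we obtain the second branch of Definition~\ref{def:xi}.

In particular, the two branches agree where they meet, so $D_\alpha(\xi)$ is continuous in $(\alpha,\xi)$. The first branch is strictly increasing in $\xi$. So is the second, because the power subtracted there decreases with $\xi$. Moreover,
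\[
r-1=\alpha\xi^\alpha\textstyle\int_\zeta^\xi t^{-\alpha-1}dt\in[\kappa/\xi,\kappa].
\]
Hence $\xi\le D_\alpha(\xi)\le\xi+1-1/\xi\le\min\{\xi+1,2\xi-1\}$. It follows that $D_\alpha$ is an increasing bijection of $[1,\infty)$, that its inverse is continuous in $\alpha$, and that \eqref{eq:xibounds} holds.\qed

\section{Proof of Lemma~\ref{lem:lbsb}}\label{app:lbsb}

Let $\bx_k\to\hat\bx$ along a subsequence. Note that $\omega_k\to0$ in every run, and that
\[
\nabla\Psi_k(\bx_k)=\nabla U(\bx_k)+\textstyle\sum_j\bar\sigma_{kj}\nabla h_j(\bx_k).
\]

\emph{Feasibility and complementarity.} We show that $h_j(\hat\bx)\ge0$, and that $\bar\sigma_{kj}\to0$ along the subsequence if $h_j(\hat\bx)>0$. This step adapts the multiplier estimates of \cite{conn}. The definition of $\bar\sigma_{kj}$ gives
\begin{equation}\label{eq:move}
h_j(\bx_k)\bar\sigma_{kj}=s_{kj}(\sigma_{kj}-\bar\sigma_{kj}).
\end{equation}
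A success in \eqref{eq:test} therefore moves $\bsig_k$ by at most $\delta_k/\epsilon_k$. While $\epsilon_k$ keeps a value $\epsilon$, the $\delta_k$ decrease geometrically from $\delta_s\epsilon^{a_\delta}$ with ratio at most $\epsilon_0^{b_\delta}$. So the total movement at that value is $O(\epsilon^{a_\delta-1})$.

Suppose there are finitely many failures. Then $\bsig_k$ converges, and $\bar\bsig_k=\bsig_{k+1}$ for large $k$. If $\sigma_{kj}$ has a positive limit, \eqref{eq:move} gives $h_j(\hat\bx)=0$. Otherwise $\bar\sigma_{kj}\to0$ and $h_j(\bx_k)>-s_{kj}\to0$.

Suppose there are infinitely many failures, so that $\epsilon_k\to0$. Choose $\nu$ with $\max\{0,1-a_\delta\}<\nu<1/(1+p)$. Summing the movements over the values $\epsilon_0\tau^i\ge\epsilon_k$ gives $\|\bsig_k\|=O(\epsilon_k^{-\nu})$. Hence $s_{kj}\to0$ and $\sigma_{kj}s_{kj}\to0$. The first limit gives $h_j(\hat\bx)\ge0$, and the second gives $\bar\sigma_{kj}\to0$ when $h_j(\hat\bx)>0$.

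\emph{Bounded multipliers.} If a coordinate of $\hat\bx$ is above its lower bound, \eqref{eq:inner} makes the matching partial derivative of $\Psi_k$ at least $-\omega_k$ for large $k$ in the subsequence. If it is below its upper bound, that derivative is at most $\omega_k$.

Let link $\ell$ be active at $\hat\bx$. Since $C_\ell>0$, some request has $\hat\lambda_n\pi_{n\ell}(\hat\bY)>0$. The derivative in $\lambda_n$ gives
\[
\bar\sigma_{k\ell}\,\pi_{n\ell}(\bY_k)\le U_n'(\lambda_{kn})+\omega_k.
\]
So all link multipliers are bounded along the subsequence. If the storage constraint at $v$ is active, some $\hat y_{vi}$ is positive. The derivative in $y_{vi}$ then bounds $\bar\sigma_{kv}$ by $\omega_k$ plus a bounded combination of link multipliers.

Pass to a further subsequence on which $\bar\bsig_k$ converges. If $\hat\lambda_n=0$, the upper bound on the derivative shows that $U_n'(0)$ is finite. We may now take limits in \eqref{eq:inner}. Together with feasibility and complementarity, this gives the KKT conditions.

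\emph{The converse.} Let $\hat\bx$ be a KKT point of the stated kind. We show that $\bx_k=\hat\bx$ is a valid run in which every test succeeds. Initialize each active constraint at its KKT multiplier. It then has $\bar\sigma_{kj}=\sigma_{kj}$ and contributes zero to \eqref{eq:test}.

Initialize each inactive constraint at a small $\varsigma>0$. Such a constraint has $\bar\sigma_{kj}\le\epsilon_0\sigma_{kj}^{1+p}/h_j(\hat\bx)$. Put $\vartheta=\epsilon_0^{\max\{b_\omega,b_\delta\}}$. For small $\varsigma$, after $k$ successes we have $\bar\sigma_{kj}\le\sigma_{kj}\le\varsigma\vartheta^k$. The left sides of \eqref{eq:inner} and \eqref{eq:test} are then $O(\varsigma\vartheta^k)$, while $\omega_k\ge\omega_0\vartheta^k$ and $\delta_k\ge\delta_0\vartheta^k$. For small enough $\varsigma$, both conditions hold for all $k$ by induction.\qed

\section{Proof of Theorem~\ref{thm:exact}(b)}\label{app:tight}

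Take $\zeta,r,w,\kappa$ from Lemma~\ref{lem:xi}, and put
\[
a=1-\frac1\zeta,\quad k_0=1,\quad k_1=a+\frac{w}{\zeta\xi},\quad k_2=\frac1\zeta.
\]
By \eqref{eq:id}, $\Delta-1=\xi+\kappa-r=(\xi+\kappa)a+w/\zeta$. Also $\kappa a=a$, since $\kappa=1$ or $a=0$. Therefore
\begin{equation}\label{eq:kone}
\Delta-1-a=\xi k_1,\qquad k_1>a.
\end{equation}
Below, $\varepsilon>0$ is sufficiently small.

\emph{Network.} Take a line $v_1,v_2,v_3,v_4$ whose only free slot is at $v_1$. Item $0$ has its server at $v_3$ and item $1$ at $v_4$. Requests $0$ and $1$ start at $v_1$ and ask for items $0$ and $1$. Request $2$ starts at $v_2$ and asks for item $1$. Thus link $A=(v_3,v_2)$ carries all three requests, and link $B=(v_4,v_3)$ carries requests $1$ and $2$. The demands and the candidate point are
\begin{align*}
\bar\bl&=(a+2\varepsilon,\ \xi k_1-3\varepsilon,\ 1+\varepsilon),\\
\hat\bl&=(a+2\varepsilon,\ a+\varepsilon,\ 1-a),\qquad(\hat y_0,\hat y_1)=(1-\varepsilon,\varepsilon).
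\end{align*}
Give $A$ and $B$ capacities equal to their loads at this point:
\[
C_B=1+\varepsilon(1-a-\varepsilon),\qquad C_A=C_B+\varepsilon(a+2\varepsilon).
\]
Both are at least $1$. All other links have capacity $\Delta$ and are inactive. By \eqref{eq:kone} the demands sum to $\Delta$, so the overload is at most $\Delta$.

\emph{Prices.} Set $\mu_A=\hat\lambda_1/\hat\lambda_0\in(0,1)$ and $\mu_B=1-\mu_A$. Then $(q_0,q_1,q_2)=(\varepsilon\mu_A,1-\varepsilon,1)$. Raising $y_0$ reduces the priced load at rate $\mu_A\hat\lambda_0=\hat\lambda_1$, and raising $y_1$ reduces it at the same rate. So the point is stationary in $\bY$, with storage multiplier $\hat\lambda_1>0$.

\emph{Utilities.} Let $\phi(x)=x-1$ for $x\le1$ and $\phi(x)=u_\alpha(x)$ for $x\ge1$. This function is increasing, concave and continuously differentiable. It has $(\alpha,1)$-diminishing return: equality holds for $x\ge1$, and for $x\le1$ the condition reads $x\le x+\alpha(1-x)$. The average
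\[
\phi_\varepsilon(x)=\varepsilon^{-1}\textstyle\int_0^\varepsilon\phi(x+t)\,dt
\]
inherits these properties, because $x\phi'(x+t)\le(x+t)\phi'(x+t)$. It is twice continuously differentiable, and $\phi_\varepsilon''(1)<0$ if $\alpha>0$. Let
\[
U_n(x)=b_nk_n\phi_\varepsilon(x/k_n),\qquad\theta_n=b_nk_n,
\]
with $b_n>0$ chosen so that $U_0'(\hat\lambda_0)=2q_0$, $U_1'(\hat\lambda_1)=q_1$ and $U_2'(\hat\lambda_2)=q_2$. As $\varepsilon\to0$, each $\hat\lambda_n/k_n$ tends to a point of $[0,1]$, where $\phi'=1$. So $(b_0,b_1,b_2)\to(0,1,1)$.

The candidate is now a KKT point. Its active constraints are links $A$ and $B$, the storage constraint, and $\lambda_0\le\bar\lambda_0$. All four have positive multipliers, so it is a limit point of LBSB by Lemma~\ref{lem:lbsb}.

\emph{Regularity and local optimality.} Consider a direction in $\mathbb R^5$ orthogonal to the four active gradients. The demand bound gives $d\lambda_0=0$. Since $\rho_A-\rho_B=\lambda_0(1-y_0)$, we get $dy_0=0$. The storage constraint gives $dy_1=0$, and link $B$ gives $(1-\varepsilon)d\lambda_1+d\lambda_2=0$. These directions form a line, so the four gradients are independent and the point is regular.

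On this line the Hessian form of the Lagrangian is $U_1''\,d\lambda_1^2+U_2''\,d\lambda_2^2$, which is negative for non-zero directions if $\alpha>0$. The second-order sufficient condition \cite{bertsekas} then makes the point a strict local maximum.

\emph{The gap.} Storing item $1$ makes the rates $(0,\bar\lambda_1,1)$ feasible. As $\varepsilon\to0$, we therefore have
\begin{gather*}
\liminf U^*\ge k_1u_\alpha(\xi)+k_2u_\alpha(\zeta)>0,\\
U(\hat\bl)\to a-k_1=-w/(\zeta\xi)<0,\qquad\Theta\to k_1+k_2.
\end{gather*}
Inequality \eqref{eq:main} is equivalent to $U^*\le\xi^{1-\alpha}U(\hat\bl)+\Theta u_\alpha(\xi)$. By \eqref{eq:rwk}, the right side of the latter tends to
\[
-k_2\big(u_\alpha(\xi)-u_\alpha(\zeta)\big)+(k_1+k_2)u_\alpha(\xi),
\]
which equals our lower bound on $\liminf U^*$. So both sides of \eqref{eq:main} tend to the same positive limit, and the constant cannot be reduced.\qed

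\section{Proof of Proposition~\ref{prop:hard}}\label{app:hard}

We use the hardness of welfare maximization with coverage valuations \cite{klmm}, in the form derived in \cite[Sec.~2.1]{kpv} from Feige's reduction \cite{feige}. The input consists of goods $v$, agents $i$, a finite set $\Omega$ and subsets $A_{vi}\subseteq\Omega$. An assignment gives each good to at most one agent. It \emph{covers} the pair $(i,\omega)$ if agent $i$ receives a good $v$ with $\omega\in A_{vi}$. For every $\delta>0$, it is NP-hard to distinguish the following two cases:
\begin{itemize}
\item[(i)] some assignment covers all pairs;
\item[(ii)] every assignment leaves at least a fraction $1/e-\delta$ of the pairs uncovered.
\end{itemize}

Fix $\delta$ so that $g=(\beta-\delta\Delta)/b-1>0$. Create a one-slot cache for each good and an item for each agent. Add a server for all items, reached from a cacheless gateway over a link of capacity $1$. All other links have capacity $\Delta$.

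For each pair $(i,\omega)$, create a request for item $i$. It starts at its own cacheless node, visits the caches $v$ with $\omega\in A_{vi}$, and continues through the gateway to the server. These requests share a total demand of $\Delta-1$ equally. One further request, of demand $1$, starts at the gateway. The overload is at most $\Delta$. Set
\[
U_n(\lambda_n)=-\bar\lambda_nt_n^3,\qquad t_n=(1/b-\lambda_n/\bar\lambda_n)^+.
\]
These utilities are concave, non-decreasing and twice continuously differentiable. Since $-\Delta\le U\le0$, the value $H=2\Delta$ is admissible.

In case (i), the rates $\bar\bl$ are feasible and $U(\bar\bl/b)=0$. An algorithm as in the statement must return $U(\bl)\ge-\varepsilon$.

In case (ii), take any feasible $(\bY,\bl)$, and let $\pi_n$ be the miss probability of request $n$ at the server link. Assign each good $v$ independently, to agent $i$ with probability $y_{vi}$. The pair of request $n$ is then uncovered with probability $\pi_n$, so
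\[
\textstyle\sum_n\bar\lambda_n\pi_n\ge1+(\Delta-1)(1/e-\delta)\ge\beta-\delta\Delta.
\]
Since $\lambda_n\ge\bar\lambda_n(1/b-t_n)$ and $\sum_n\lambda_n\pi_n\le1$, we get $\sum_n\bar\lambda_nt_n\ge g$. Jensen's inequality gives $U(\bl)\le-g^3/\Delta^2$. For any rational $\varepsilon\in(0,g^3/\Delta^2)$, the algorithm would thus distinguish the two cases.\qed

\end{document}
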